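\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\state}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BR}{\mathfrak{BR}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{A Short Proof of Bounded Constraint Violation\\ for Safe Posterior Sampling in Constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a constrained Markov decision process (CMDP) with unknown dynamics, a learner must collect reward while keeping a cost within budget. Kalagarla, Jain and Nuzzo showed that their \texttt{Safe PSRL} algorithm has Bayesian reward regret $\tO(H^{2.5}\sqrt{|\state|^2|\A|K}/(\tau-c_0))$ over $K$ episodes of length $H$, where $\tau-c_0$ is the feasibility margin, and that its constraint violation is bounded in $K$. Their proof uses an exponential-moment drift theorem, a burn-in phase and two families of auxiliary CMDPs. We give a proof that uses none of these. Both bounds come from one inequality satisfied by the planning step, through two short deterministic arguments and the usual estimate of the sampling error. The only result we import is Hoeffding's inequality. The proof removes one of the two terms of the original violation bound. It also shows that, for very long horizons, that bound holds only for large $K$, and that rescaling one parameter makes it hold for every $K$.
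\end{abstract}

\section{Introduction}
\label{sec:intro}

Constrained Markov decision processes \citep{altman} describe control problems in which reward is to be maximized subject to a budget on a second quantity, such as energy or risk. When the dynamics are unknown, some overspending during learning is to be expected. One would like the total overspending to stay bounded, however long the learner runs.

The \texttt{Safe PSRL} algorithm of \citet{kjn23,kjn25} achieves this without being given a safe policy. In each episode it samples a model from the posterior and plans in that model, with a price attached to the cost. The price is set by a dual variable that accumulates violations of a slightly reduced budget.

The algorithm is simple, but its analysis is long. For the violation, \citet{kjn23} discard a burn-in phase, compute the drift of the squared dual variable, and convert it into a drift for the variable itself. They then apply a drift theorem to get an exponential moment and return to the mean by Jensen's inequality. For the reward, they split the regret into five sums, using the optimal policies of tightened CMDPs in both the true and the sampled model. A policy-mixing argument accounts for the tightening.

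In this paper, we prove their theorem for the same algorithm by comparing the planned policy with just two policies of the sampled model: an optimal one and a strictly feasible one. This gives inequality \eqref{eq:key} below, which holds on every sample path.

Our contributions are as follows. (i) We bound the violation by looking at the last episode in which the planned policy overspends a reduced budget (Lemma~\ref{lem:cost}). This replaces the whole drift analysis. (ii) We bound the reward regret by one telescoping sum that starts at the first episode (Lemma~\ref{lem:reward}). The observation behind it is that the analysis may cap the price, although the algorithm does not. No tightened problem is ever solved, so its feasibility is irrelevant and no burn-in is needed. (iii) We obtain bounds valid for every $K$, and use them and an example to clarify the range of $K$ in which the violation bound holds.

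\section{Related Work}

Posterior sampling is due to \citet{thompson}. Its Bayesian regret in episodic MDPs was bounded by \citet{osband}, using the confidence sets of \citet{jaksch} and the method of \citet{russo}. Our Lemma~\ref{lem:model} is their argument. We claim no novelty for it, and we prove it in full because its numerical constant matters here.

Tightening a constraint to cancel cumulative violation appears in online optimization in \citet{mahdavi}. It was combined with a drift theorem in the style of \citet{hajek} by \citet{liubandit} for bandits and by \citet{liucmdp} for CMDPs. The proof of \citet{kjn23} follows the latter paper. It is the only proof of their theorem known to us, and all comparisons below refer to its arXiv version.

Deterministic bounds on dual variables under strict feasibility are well known in optimization. See \citet{nedic} for the dual subgradient method, \citet{neelyyu} for time-varying constraints, and \citet{chiefari} for online allocation with a greedy primal step. Lemma~\ref{lem:cost} is a one-constraint instance of this principle, arranged to allow a tightening larger than the feasibility margin.

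Another line of work avoids drift theorems through convex duality \citep{efroni,ding,zhouji}. In the last two papers the algorithm itself projects the multiplier onto a bounded interval, which \texttt{Safe PSRL} does not do. The potential in Lemma~\ref{lem:reward} is a one-sided Huber function. \citet{yubaelee} use this function, with its bounded slope and smoothness, to reshape the rewards in an algorithm for average-reward CMDPs. Here it appears only in the analysis.

\section{Preliminaries}

\subsection{Notation}

We write $z_+=\max\{z,0\}$. Logarithms are natural. In our own estimates $\Oh$ hides only absolute constants, and $\tO$ also hides logarithmic factors. The total variation distance between distributions on a finite set is $d(q,q')=\max_U\,(q(U)-q'(U))$. If $0\le W\le w$, the means $qW$ and $q'W$ differ by at most $w\,d(q,q')$.

We use the inequality of \citet{hoeffding} in the following form. The average of $n$ independent $[0,1]$-valued variables exceeds its mean by more than $t>0$ with probability at most $e^{-2nt^2}$.

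\subsection{Finite-Horizon Constrained MDPs}

The state space $\state$ has $S$ elements and the action space $\A$ has $A$ elements. An episode starts at a fixed state $s_1$ and has $H$ steps. At step $h$, the mean reward and cost are $r_h(s,a),c_h(s,a)\in[0,1]$. Policies are Markov, and may be randomized and depend on $h$. For a transition kernel $q(\cdot|s,a)$ and $g\in\{r,c\}$, let
\[
V_h^\pi(s;g,q)=\E_{\pi,q}\Big[\sum_{i=h}^H g_i(s_i,a_i)\,\Big|\,s_h=s\Big],
\qquad V^\pi(g,q)=V_1^\pi(s_1;g,q)\in[0,H].
\]
For a budget $\tau\in(0,H]$, the value of the CMDP with kernel $q$ is
\[
V^*(q)=\max\{V^\pi(r,q):V^\pi(c,q)\le\tau\}.
\]

\section{The Learning Problem}

The learner knows $r$, $c$ and $\tau$. The true kernel $p$ is drawn from a known prior and is not revealed. The prior is arbitrary apart from the following condition, in which $c_0$ is known.

\begin{assumption}\label{ass}
There is $c_0<\tau$ such that every kernel $q$ in the support of the prior admits a policy $\pi$ with $V^\pi(c,q)\le c_0$.
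\end{assumption}

In episode $k$ the learner runs a policy $\pi_k$ and observes the $H$ resulting transitions. Its Bayesian regrets for the reward and for the constraint are
\[
\BR(K;r)=\E\sum_{k=1}^K\big(V^*(p)-V^{\pi_k}(r,p)\big),\qquad
\BR(K;c)=\E\sum_{k=1}^K\big(V^{\pi_k}(c,p)-\tau\big).
\]
We abbreviate
\[
\delta=\tau-c_0,\qquad B=H^{1.5}\sqrt{S^2A},\qquad L_k=\log(SAHk),\qquad C=\frac{B^2}{\delta^2}.
\]
We assume $SAH\ge2$, since the algorithm is otherwise undefined. Note that $0<\delta\le\tau\le H$, and hence $C\ge SAH\ge 2$.

\section{The Safe PSRL Algorithm}

The algorithm has a tightening schedule and a scaling schedule,
\begin{equation}\label{eq:schedules}
\epsilon_k=\frac{5B(L_k+1)}{\sqrt{kL_k}},\qquad \eta_k=\delta\beta\sqrt k .
\end{equation}
The algorithm of \citet{kjn23} is the case $\beta=H$. We allow any $\beta\ge1$, since the proof is the same.

\begin{algorithm}[H]
\caption{\texttt{Safe PSRL} \citep{kjn23}}
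\begin{algorithmic}
\STATE Set $\lambda_1=0$.
\FOR{$k=1,2,\dots$}
\STATE Draw $\hat p_k$ from the posterior of $p$ given the record $\mathcal F_k$ of all earlier transitions.
\STATE By dynamic programming, find $\pi_k$ maximizing $V^\pi(r,\hat p_k)-\frac{\lambda_k}{\eta_k}V^\pi(c,\hat p_k)$.
\STATE Set $\lambda_{k+1}=\big(\lambda_k+V^{\pi_k}(c,\hat p_k)-\tau+\epsilon_k\big)_+$.
\STATE Run $\pi_k$ for one episode.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm}
There is an absolute constant $\kappa$ such that, under Assumption~\ref{ass}, for all $\beta\ge1$ and $K\ge1$,
\begin{align}
\BR(K;r)&\le \frac{32H^{2.5}}{\tau-c_0}\sqrt{S^2AKL_K},\label{eq:mainr}\\
\BR(K;c)&\le \kappa B\sqrt C\log C-\big(5B\sqrt{L_K}-2H\beta\big)\sqrt K.\label{eq:mainc}
\end{align}
In particular, for $\beta=H$ we have $\sup_K\BR(K;c)<\infty$, and
\begin{equation}\label{eq:const}
\BR(K;c)\le\kappa H^{1.5}\sqrt{S^2AC}\,\log C
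\end{equation}
for every $K$ with $25S^2AL_K\ge4H$.
\end{theorem}

\begin{remark}\label{rem:compare}
(i) Theorem~1 of \citet{kjn23} states the reward rate \eqref{eq:mainr} and
\[
\BR(K;c)=\tO\big(C(H-\tau)+H^{1.5}\sqrt{S^2AC}\big)=\Oh(1),
\]
where their $C''$ is our $C$ up to a constant factor and $\Oh(1)$ means bounded in $K$. Theorem~\ref{thm} gives these bounds on every instance, and shows that the term $C(H-\tau)$ can be dropped.

(ii) The condition for \eqref{eq:const} always holds for large $K$. It holds for all $K\ge1$ when $H\le6S^2A\log(SAH)$. The original argument implicitly needs a stronger condition: it cancels a term $4H^2\sqrt{K+1}$ against $(10-\sqrt{30})B\sqrt{KL_K}$, which requires $H\le1.3\,S^2AL_K$. Section~\ref{sec:example} shows that for $\beta=H$ some condition is necessary, even if the term $C(H-\tau)$ is restored.

(iii) For $\beta=\sqrt H$ the bracket in \eqref{eq:mainc} is always positive. With this one change, \eqref{eq:mainr} and \eqref{eq:const} both hold for all $S,A,H$ and $K$.
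\end{remark}

\section{Regret Analysis}

We first pass from the true model to the sampled ones. By the definition of $\hat p_k$,
\begin{equation}\label{eq:ps}
(\hat p_k,\mathcal F_k)\ \text{ and }\ (p,\mathcal F_k)\ \text{ have the same law.}
\end{equation}
This leads to the following standard estimate, proved in Appendix~\ref{app:model}.

\begin{lemma}\label{lem:model}
For $g\in\{r,c\}$, $\displaystyle\ \E\sum_{k=1}^K\big|V^{\pi_k}(g,p)-V^{\pi_k}(g,\hat p_k)\big|\le5B\sqrt{KL_K}$.
\end{lemma}

The rest of the analysis concerns three numbers per episode, all computed in the sampled model:
\[
u_k=V^{\pi_k}(r,\hat p_k),\qquad v_k=V^*(\hat p_k),\qquad x_k=V^{\pi_k}(c,\hat p_k)-\tau .
\]
We have $u_k,v_k\in[0,H]$, $x_k\in[-\tau,H-\tau]$ and $\lambda_{k+1}=(\lambda_k+x_k+\epsilon_k)_+$.

The policy $\pi_k$ maximizes $V^\pi(r,\hat p_k)-\frac{\lambda_k}{\eta_k}(V^\pi(c,\hat p_k)-\tau)$. At an optimal policy of the sampled CMDP, this objective is at least $v_k$. At the policy of Assumption~\ref{ass}, which exists almost surely by \eqref{eq:ps}, it is at least $\frac{\lambda_k}{\eta_k}\delta$. Therefore
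\begin{equation}\label{eq:key}
\boxed{\;u_k-\frac{\lambda_k}{\eta_k}\,x_k\ \ge\ \max\Big\{v_k,\ \frac{\lambda_k}{\eta_k}\,\delta\Big\}.\;}
\end{equation}

We also need three elementary facts about the schedule \eqref{eq:schedules}, checked in Appendix~\ref{app:schedule}:
\begin{equation}\label{eq:eps}
10B\big(\sqrt{KL_K}-\sqrt{L_1}\big)\le\sum_{k=1}^K\epsilon_k\le26B\sqrt{KL_K},
\qquad
D:=\sum_{k=1}^\infty\Big(\epsilon_k-\frac\delta2\Big)_+=\Oh\big(B\sqrt C\log C\big).
\end{equation}

\subsection{Cost Constraint Violation Analysis}

By \eqref{eq:key}, the planned cost can be close to the budget, or above it, only when the price is low. It is enough to use this once.

\begin{lemma}\label{lem:cost}
Almost surely, $\displaystyle\ \sum_{k=1}^K\big(x_k+\min\{\epsilon_k,\delta/2\}\big)\le\frac{2H\eta_K}{\delta}+H$.
\end{lemma}

\begin{proof}
Call the summands $y_k$. Then $y_k\le H-\tau+\delta/2\le H$ and $y_k\le x_k+\epsilon_k\le\lambda_{k+1}-\lambda_k$. If no summand is positive, we are done. Otherwise let $y_m$ be the last positive one. Then
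\[
\sum_{k\le K}y_k\le\sum_{k<m}y_k+y_m\le\lambda_m+H .
\]
Since $y_m>0$, we have $x_m+\delta>\delta/2$. By \eqref{eq:key}, $\lambda_m(x_m+\delta)\le\eta_mu_m\le\eta_KH$. Hence $\lambda_m\le2H\eta_K/\delta$.
\end{proof}

Since $\min\{\epsilon_k,\delta/2\}=\epsilon_k-(\epsilon_k-\delta/2)_+$, Lemmas~\ref{lem:model} and~\ref{lem:cost} and then \eqref{eq:eps} give
\begin{align*}
\BR(K;c)&\le5B\sqrt{KL_K}+2H\beta\sqrt K+H+D-\sum_{k=1}^K\epsilon_k\\
&\le\big(H+D+10B\sqrt{L_1}\big)-\big(5B\sqrt{L_K}-2H\beta\big)\sqrt K .
\end{align*}
The first bracket is $\Oh(B\sqrt C\log C)$, because $H\le B$ and $L_1\le C$. This proves \eqref{eq:mainc}. For $\beta=H$, the second bracket is nonnegative exactly when $25S^2AL_K\ge4H$, which gives \eqref{eq:const}. Only finitely many $K$ fail this condition, so $\sup_K\BR(K;c)<\infty$.

\subsection{Reward Objective Regret Analysis}

We show that \eqref{eq:key} still bounds the reward gap when the price $\lambda_k/\eta_k$ is capped at $H/\delta$. The integral of the capped price then serves as a potential.

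\begin{lemma}\label{lem:reward}
Almost surely, $\displaystyle\ \sum_{k=1}^K(v_k-u_k)\le\sum_{k=1}^K\Big(\frac{H\epsilon_k}{\delta}+\frac{H^2}{2\eta_k}\Big)$.
\end{lemma}

\begin{proof}
For real $z$, let $\phi_k(z)=\min\{z_+/\eta_k,\,H/\delta\}$ and $\Phi_k(z)=\int_0^z\phi_k(t)\,dt$. We claim that
\begin{equation}\label{eq:cap}
\phi_k(\lambda_k)\,x_k\le u_k-v_k .
\end{equation}
If $\lambda_k/\eta_k\le H/\delta$, this is contained in \eqref{eq:key}. Otherwise, consider the inequality $u_k\ge\theta(x_k+\delta)$. It holds at $\theta=0$, and by \eqref{eq:key} at $\theta=\lambda_k/\eta_k$, so it holds at the intermediate value $\theta=H/\delta$. There it reads $u_k\ge\phi_k(\lambda_k)x_k+H$, and $H\ge v_k$ gives \eqref{eq:cap}.

The function $\Phi_k$ vanishes on $(-\infty,0]$, and $0\le\Phi_{k+1}\le\Phi_k$ because $\eta_k$ increases. Its derivative $\phi_k$ takes values in $[0,H/\delta]$ and is $(1/\eta_k)$-Lipschitz. Hence
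\begin{align*}
\Phi_{k+1}(\lambda_{k+1})\le\Phi_k(\lambda_k+x_k+\epsilon_k)
&\le\Phi_k(\lambda_k+x_k)+\frac{H\epsilon_k}{\delta}\\
&\le\Phi_k(\lambda_k)+\phi_k(\lambda_k)x_k+\frac{x_k^2}{2\eta_k}+\frac{H\epsilon_k}{\delta}.
\end{align*}
Insert \eqref{eq:cap} and $x_k^2\le H^2$, and sum over $k$. The lemma follows from $\Phi_1(\lambda_1)=0\le\Phi_{K+1}(\lambda_{K+1})$.
\end{proof}

By \eqref{eq:ps}, $\E V^*(p)=\E v_k$. Lemmas~\ref{lem:model} and~\ref{lem:reward}, together with \eqref{eq:eps} and $\sum_{k\le K}k^{-1/2}\le2\sqrt K$, now give
\begin{align*}
\BR(K;r)&=\E\sum_{k=1}^K(v_k-u_k)+\E\sum_{k=1}^K\big(u_k-V^{\pi_k}(r,p)\big)\\
&\le\frac{26HB}{\delta}\sqrt{KL_K}+\frac{H^2\sqrt K}{\delta\beta}+5B\sqrt{KL_K}
\ \le\ \frac{32HB}{\delta}\sqrt{KL_K}.
\end{align*}
The last step uses $\beta\ge1$, $\delta\le H$ and $B^2L_K\ge(2\log2)H^2\ge H^2$. This is \eqref{eq:mainr}, and Theorem~\ref{thm} is proved.\qed

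\begin{remark}
Lemmas~\ref{lem:cost} and~\ref{lem:reward} take the place of Lemmas~3--6 of \citet{kjn23}. They use nothing about posterior sampling. They hold for any sequence of models that each admit a policy of cost at most $c_0$, any $\epsilon_k\ge0$, and any positive nondecreasing $\eta_k$.
\end{remark}

\section{An Example}\label{sec:example}

For $\beta=H$, the bound \eqref{eq:mainc} contains a positive term of order $H^2\sqrt K$. The algorithm really incurs this violation, even when there is nothing to learn.

\begin{proposition}\label{prop}
Take one state, actions $a\in\{0,1\}$ with $r_h(s,a)=c_h(s,a)=a$, and $\tau=H/2$, $c_0=0$. For $\beta=H$ and $K\ge H^2$,
\[
\BR(K;c)\ge\frac H2\big(H\sqrt K-1\big)-37H^{1.5}\sqrt{K\log(2HK)}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:example}. In this example $C=8H$ and $C(H-\tau)+B\sqrt C=8H^2$. At $K=H^2$, however, the violation is at least $(\frac12-o(1))H^3$ as $H\to\infty$. So the bound quoted in Remark~\ref{rem:compare}(i) would be false if it were read as uniform over all $H$ and $K$. The cause is a mismatch between the two schedules. The choice $\eta_k=\delta H\sqrt k$ also appears in \citet{liucmdp}, where $\epsilon_k$ carries a factor $H^2$, whereas in \eqref{eq:schedules} it carries only $H^{1.5}$.

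\section{Conclusions}

Once the sampling error is set aside, both guarantees of \texttt{Safe PSRL} are deterministic consequences of \eqref{eq:key}. The violation bound applies it in a single episode, and the reward bound sums it with the price capped. The argument also shows that $\eta_k=(\tau-c_0)\sqrt{Hk}$ gives the stated rates uniformly in all parameters. Both lemmas rely on there being a single constraint, and it would be useful to have equally short proofs for several.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:model}}\label{app:model}

\begin{proof}
We follow \citet{osband}. If $S=1$ then $\hat p_k=p$, so assume $S\ge2$. Write $L=L_K$, and let $\mathcal E$ be the quantity to be bounded. Let $z_{k,h}=(s_{k,h},a_{k,h})$ be the pair visited at step $h$ of episode $k$, and let $d_k(z)=d(p(\cdot|z),\hat p_k(\cdot|z))$.

Fix $k$, and put $W_h=V_h^{\pi_k}(\cdot\,;g,\hat p_k)$ and $W_{H+1}=0$. Let $\E'$ denote expectation given $(p,\hat p_k,\pi_k)$. The Bellman equation for $W_h$ gives
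\[
\E'\big[g_h(z_{k,h})+W_{h+1}(s_{k,h+1})-W_h(s_{k,h})\big]=\E'\big[(p-\hat p_k)(\cdot|z_{k,h})\,W_{h+1}\big].
\]
Summed over $h$, the left side is $V^{\pi_k}(g,p)-V^{\pi_k}(g,\hat p_k)$. Since $0\le W_{h+1}\le H-1$,
\begin{equation}\label{eq:sim}
\mathcal E\le(H-1)\,\E\sum_{k,h}d_k(z_{k,h}).
\end{equation}

Let $N_k(z)$ count the visits to $z$ before episode $k$. Say that a kernel $q$ \emph{fits} $\mathcal F_k$ if, whenever $N_k(z)\ge1$, the empirical distribution of the observed successors of $z$ is within distance $\sqrt{SL/N_k(z)}$ of $q(\cdot|z)$. Given $p$, we may generate the successors of each $z$ in advance as an i.i.d.\ sequence. Apply Hoeffding's inequality to each pair $z$, each sample size $n\le KH$ and each set $U\subseteq\state$. As $2\le e^L$, the probability that $p$ does not fit $\mathcal F_k$ is at most
\[
SA\cdot KH\cdot2^S\,e^{-2SL}\le e^{(1-S)L}\le e^{-L}.
\]
By \eqref{eq:ps}, the same holds for $\hat p_k$. Since $d_k\le1$, the episodes in which either kernel does not fit contribute at most $2KHe^{-L}\le1$ to the expectation in \eqref{eq:sim}.

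In the other episodes, $d_k(z)\le2\sqrt{SL/N_k(z)}$ whenever $N_k(z)\ge1$. If the $n$th visit to $z$ falls in episode $k$, then $N_k(z)\ge n-H$. We bound each of the first $H$ visits to $z$ by $1$, and the $n$th by $2\sqrt{SL/(n-H)}$ for $n>H$. These episodes therefore contribute at most
\[
\sum_z\Big(H+4\sqrt{SL\,N_{K+1}(z)}\Big)\le SAH+4\sqrt{S^2AKHL},
\]
by Cauchy--Schwarz and $\sum_zN_{K+1}(z)=KH$.

As $(H-1)(SAH+1)\le SAH^2$, we get $\mathcal E\le4B\sqrt{KL}+SAH^2$. Trivially $\mathcal E\le KH$ as well. Hence
\[
\mathcal E-4B\sqrt{KL}\le\min\{SAH^2,KH\}\le\sqrt{SAH^3K}\le B\sqrt{KL},
\]
where the last step uses $SL\ge2\log2>1$.
\end{proof}

\subsection{Proof of the Estimates \eqref{eq:eps}}\label{app:schedule}

\begin{proof}
The function $F(t)=10B\sqrt{t\log(SAHt)}$ is increasing on $[1,\infty)$. It is concave there, being a geometric mean of positive concave functions. Thus $\epsilon_k=F'(k)\ge F(k+1)-F(k)$, and summing gives the lower bound.

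Since $L_k\ge\log2$, we have $\epsilon_k\le13B\sqrt{L_k/k}$, and summing gives the upper bound.

Finally, $\epsilon_k>\delta/2$ forces $k\le676\,C\log(Ck)$. Using $\log t\le\sqrt t$ we get $k\le676^2C^3$, and substituting this into the logarithm gives $k\le n$ for an integer $n=\Oh(C\log C)$. So $D\le\sum_{k\le n}\epsilon_k\le26B\sqrt{nL_n}=\Oh(B\sqrt C\log C)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{app:example}

\begin{proof}
Here $\hat p_k=p$ and $\eta_k=H^2\sqrt k/2$. If $\lambda_k<\eta_k$, then $\pi_k$ always plays action $1$, so $x_k=H/2$. Otherwise $\lambda_k+x_k\ge\eta_k-H/2\ge0$. In both cases $\lambda_{k+1}=\lambda_k+x_k+\epsilon_k$, and therefore
\[
\BR(K;c)=\E\lambda_{K+1}-\sum_{k=1}^K\epsilon_k .
\]
Let $m$ be the last $k\le K$ with $\lambda_k\ge\eta_k$, or $m=0$ if there is none. Then $\lambda_{m+1}\ge\frac H2(H\sqrt m-1)$, and each later episode adds at least $H/2$. For $K\ge H^2$ we have $K-m\ge H(\sqrt K-\sqrt m)$, so
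\[
\lambda_{K+1}\ge\frac H2\big(H\sqrt m-1+K-m\big)\ge\frac H2\big(H\sqrt K-1\big).
\]
The upper bound in \eqref{eq:eps}, with $26B=26\sqrt2\,H^{1.5}\le37H^{1.5}$, completes the proof.
\end{proof}

\end{document}
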